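# Kurtosis-Free MSPE Estimation for Efficient Small Area Predictors Under a Fay-Herriot Model with Exchangeable Random Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

In the semi-parametric Fay-Herriot model, the kurtosis of the random effects cancels from the second-order unbiased estimator of mean squared prediction error (MSPE) when the variance component is estimated by the Prasad-Rao method. It does not cancel for the Fay-Herriot method, which is more efficient under normality. We show that efficiency and this robustness can be had together. We assume an intercept, the usual bounds on sampling variances and leverages, and independent sampling errors with known variances and kurtoses and bounded moments of order $8+\delta$.

The cancellation comes from an exact identity for exchangeable variables. The identity extends to unequal weights if the target area swaps its weight with an area drawn in proportion to the weights. Averaging over the swap gives a predictor with a closed-form MSPE estimator. We bound its bias for all exchangeable random effects. It is second-order unbiased for i.i.d. effects from any fixed non-degenerate distribution, even one without a mean. With REML-type weights the predictor matches the REML-based empirical best linear unbiased predictor (EBLUP) to second order under normality. If the sampling kurtoses are zero, it is to second order at least as accurate as the Prasad-Rao EBLUP in every area, for all i.i.d. effects with finite kurtosis.

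We also find the leading bias of the Prasad-Rao MSPE estimator under exchangeability. Finally, for grouped unequal sampling variances, the bias of the normality-based MSPE estimators of the ordinary Fay-Herriot and REML EBLUPs obeys no rate of convergence under a finite variance alone.

*Some key words:* Exchangeability; Heavy tails; Mean squared prediction error; Variance components.

## 1. Introduction

Fay and Herriot (1979) modelled the direct survey estimator $Y_j$ of a small area mean $\theta_j$ by
$$Y_j=\theta_j+e_j,\qquad \theta_j=x_j^\top\beta+v_j,\qquad j=1,\dots,m. \tag{1}$$
The sampling errors $e_j$ have known variances $D_j$, and the random effects $v_j$ have an unknown variance $\psi$. Substituting an estimator of $\psi$ into the best linear unbiased predictor gives an EBLUP. An estimator of its MSPE is called second-order unbiased if its bias is $o(m^{-1})$.

Under normality, such estimators were found by Prasad and Rao (1990) for an unweighted moment estimator of $\psi$ (PR), by Datta and Lahiri (2000) for restricted maximum likelihood (REML), and by Datta, Rao and Smith (2005) for the weighted moment estimator of Fay and Herriot (FH). With unequal $D_j$, PR is the least efficient of the three.

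PR has a compensating property. Lahiri and Rao (1995) proved that its MSPE estimator stays second-order unbiased for non-normal $v_j$ with $8+\delta$ moments. Chen, Lahiri and Rao (2025) allowed non-normal $e_j$ as well. The kurtosis $\kappa_v$ of the random effects enters two terms of their estimator. These terms cancel for PR, while for FH the kurtosis has to be estimated. The review of Rao and Rao (2026) reports the same state of affairs.

Other approaches to non-normal effects have their own costs. Hall and Maiti (2006) estimate fourth moments, in a unit-level model. The estimator of Rivest and Belmonte (2000) is unbiased whatever the $\theta_j$, but it needs normal sampling errors and fluctuates with the area's own squared residual.

Why does $\kappa_v$ cancel for PR, and must one give up efficiency to make it cancel? We trace the cancellation to exchangeability, which requires no moments, and then reproduce it for efficient weights. The device is a random swap of weights, borrowed from the work of Barber, Candès, Ramdas and Tibshirani (2023) on conformal prediction. Weighted moment estimators built from least squares residuals were studied by Kubokawa, Sugasawa, Tamae and Chaudhuri (2021). Area-specific estimators of $\psi$ were used for other purposes by Hirose and Lahiri (2018).

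Section 2 defines the model and the swapped EBLUP. Section 3 approximates its MSPE, and Section 4 estimates it. Section 5 shows what goes wrong for FH and REML without the swap. Proofs are in the Appendix.

## 2. An Exchangeable Fay-Herriot Model and the Swapped EBLUP

In (1), let $(v_1,\dots,v_m)$ be exchangeable, with no moment assumptions. Let the $e_j$ be independent of each other and of the $v_j$, with mean zero, known variance $D_j$ and known kurtosis $\kappa_{ej}=Ee_j^4/D_j^2-3$. Let $X$ be the $m\times p$ matrix with rows $x_j^\top$, where $m>\max(p,2)$, and let $H=(h_{jl})$ be its hat matrix. We use weight functions $w_1(t),\dots,w_m(t)$, defined for $t\ge -D_L/2$. The regularity conditions are as follows, with positive constants free of $m$.

- (r.1) $0<D_L\le D_j\le D_U<\infty$.
- (r.2) $X$ has fixed rank $p$, its column space contains the vector of ones, and $h_{jj}\le C/m$.
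- (r.3) $E|e_j|^{8+\delta}\le C$ for some $0<\delta\le2$.
- (r.4) $\sum_jw_j(t)=1$, $w_j(t)\ge c/m$, and $|w_j^{(l)}(t)|\le Cm^{-1}(1+|t|)^{-l}$ for $l=0,1,2,3$.

Under (r.1), condition (r.4) holds for $w_j(t)\propto(t+D_j)^{-\alpha}$. The values $\alpha=0,1,2$ give the PR, FH and REML weights.

Let $\Sigma(t)=\mathrm{diag}(t+D_j)$, and let $\hat\beta(t)$ be the corresponding weighted least squares estimator. Put
$$b_i(t)=\frac{D_i}{t+D_i},\qquad \gamma_i(t)=\frac{D_i^2}{(t+D_i)^3},\qquad \hat\theta_i(t)=Y_i-b_i(t)\{Y_i-x_i^\top\hat\beta(t)\},$$
$$g_{1i}(t)=t\,b_i(t),\qquad g_{2i}(t)=b_i^2(t)\,x_i^\top\{X^\top\Sigma^{-1}(t)X\}^{-1}x_i .$$

Let $r=(I-H)Y$, and let $d_j$ be the $j$th diagonal entry of $(I-H)\Sigma(0)(I-H)$. Define
$$\tilde\psi=\frac1{m-p}\sum_j(r_j^2-d_j),\qquad Z_j=r_j^2-d_j+h_{jj}\tilde\psi .$$
Then $\tilde\psi=m^{-1}\sum_jZ_j$, and $\hat\psi_{PR}=\max(0,\tilde\psi)$ is the Prasad-Rao estimator. Write $\hat w_j=w_j(\hat\psi_{PR})$. Interchanging the weights of areas $i$ and $k$ in the weighted mean of the $Z_j$ gives
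$$\hat\psi_{ik}=\max\Big\{0,\ \sum_j\hat w_jZ_j+(\hat w_k-\hat w_i)(Z_i-Z_k)\Big\}.$$
The *swapped EBLUP* of $\theta_i$ is
$$\hat\theta_i^S=\sum_{k=1}^m\hat w_k\,\hat\theta_i(\hat\psi_{ik}). \tag{2}$$
It involves neither iteration nor randomization. With equal weights it is the Prasad-Rao EBLUP $\hat\theta_i^{PR}$.

To see the reason for the swap, put
$$u_j=v_j-\bar v,\qquad s=m^{-1}\sum_ju_j^2,\qquad T=\sum_jw_j(s)u_j^2 .$$
Let $T_{ik}$ be $T$ with the weights of $i$ and $k$ interchanged. This is the noiseless counterpart of $\hat\psi_{ik}$. Interchanging $v_i$ and $v_k$ preserves $s$ and the joint distribution, and it turns $(T_{ik},u_i)$ into $(T,u_k)$. Hence, for every measurable $f\ge0$,
$$E\sum_kw_k(s)f(T_{ik})=Ef(T),\qquad E\sum_kw_k(s)f(T_{ik})u_i^2=E\{f(T)\,T\}.$$
Since $\{1-b_i(t)\}^2D_i+b_i^2(t)t=g_{1i}(t)$, it follows that
$$E\sum_kw_k(s)\big[\{1-b_i(T_{ik})\}e_i-b_i(T_{ik})u_i\big]^2=Eg_{1i}(T)=E\sum_kw_k(s)g_{1i}(T_{ik}). \tag{3}$$
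Thus the variability that the random effects induce in the variance estimate causes no bias at all in the plug-in estimator $g_{1i}$. With equal weights the swap does nothing, so PR enjoys (3) automatically.

## 3. Approximation to MSPE

Let $V_j(t)=2(t+D_j)^2+\kappa_{ej}D_j^2$, and define
$$q(t)=\sum_jw_j^2(t),\qquad V(t)=\sum_jw_j^2(t)V_j(t),\qquad B(t)=\frac1m\sum_jw_j'(t)V_j(t).$$

**Result 1.** *Assume (r.1)–(r.4). Let the $v_j$ be i.i.d. from a fixed distribution with variance $\psi>0$ and finite kurtosis $\kappa_v$. Evaluate all functions at $\psi$.*

*(i) Uniformly in $i$,*
$$MSPE(\hat\theta_i^S)=g_{1i}+g_{2i}+\gamma_i\{V+q\,(2\psi D_i\kappa_{ei}-\psi^2\kappa_v)\}+o(m^{-1}). \tag{4}$$

*(ii) If all $\kappa_{ej}=0$ and the REML weights are used, then $V=2/\mathrm{tr}(\Sigma^{-2})$ and*
$$MSPE(\hat\theta_i^{PR})-MSPE(\hat\theta_i^S)=\gamma_i\sum_j\Big(w_j-\frac1m\Big)^2\mathrm{var}\{(v_j-Ev_j+e_j)^2\}+o(m^{-1}). \tag{5}$$

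Under normality and with REML weights, (4) is the approximation of Datta and Lahiri (2000) for the REML EBLUP. So the swap costs nothing to this order.

The leading term of (5) is positive in every area and for every $\kappa_v$, unless the $D_j$ are all equal. The ordinary FH EBLUP lacks this property. In the expansion of Chen et al. (2025), its coefficient of $\gamma_i\psi^2\kappa_v$ is $q-2w_i$ with FH weights, against $-1/m$ for PR. When $\kappa_v$ is large, it is therefore worse than PR in any area with $w_i<1/m$.

As an illustration, take their unbalanced design, with $\psi=1$, five equal groups having $D_j=2,\,0.6,\,0.5,\,0.4,\,0.2$, and normal errors. The expression in braces in (4) is $(6.88-\kappa_v)/m$ for PR. It is $(4.65-1.19\kappa_v)/m$ for the swapped EBLUP with REML weights.

## 4. Nearly Unbiased Estimator of MSPE

Define
$$M_i(t)=g_{1i}(t)+g_{2i}(t)+2\gamma_i(t)\{V(t)+q(t)\,tD_i\kappa_{ei}\}-b_i^2(t)B(t).$$
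Our estimator is
$$mspe_i^S=\sum_k\hat w_kM_i(\hat\psi_{ik})-J_i,\qquad J_i=\sum_k\hat w_k\{\hat\theta_i(\hat\psi_{ik})-\hat\theta_i^S\}^2 . \tag{6}$$
With equal weights, $B=J_i=0$ and (6) becomes $mspe_i^{PR}=M_i(\hat\psi_{PR})$. This is estimator (8) of Chen et al. (2025) in the PR case. For normal errors it is the original Prasad-Rao estimator.

The bias depends on the random effects through
$$\sigma=1+s,\qquad \rho=\frac{\sum_ju_j^4}{(m\sigma)^2}\le1,\qquad \epsilon_m=m^{-1-\delta/4}+m^{-1/2}E\frac1{1+ms^2}.$$
The ratio $\rho$ is small unless a few areas dominate $\sum_j u_j^2$. The second term of $\epsilon_m$ accounts for truncation at zero. It is $O(m^{-3/2})$ when $s$ is bounded away from zero.

**Result 2.** *Assume (r.1)–(r.4).*

*(i) For every exchangeable distribution of the random effects and every $i$,*
$$\big|E(mspe_i^S)-MSPE(\hat\theta_i^S)\big|\le C\Big\{m^{-1}E\sqrt{\rho/\sigma}+\epsilon_m\Big\}, \tag{7}$$
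*where $C$ depends only on the constants in (r.1)–(r.4).*

*(ii) The bias is $o(m^{-1})$ if the $v_j$ are i.i.d. from any fixed non-degenerate distribution. This remains true if all the $v_j$ are multiplied by one independent variable $\tau>0$, whose distribution is fixed and has $E\tau^{-2}<\infty$.*

*(iii) Under the assumptions of Result 1, $EJ_i=o(m^{-1})$, so $J_i$ may be dropped from (6).*

Part (ii) covers Cauchy effects and the dependent multivariate $t$ effects. Even for equal weights it extends the theorems of Lahiri and Rao (1995) and Chen et al. (2025). In a model with an intercept and errors satisfying (r.3), their $8+\delta$ moments of $v_j$ can be dispensed with.

The $m^{-1}$ term in (7) cannot be omitted. For equal weights we can identify it and remove it. Let $\bar D=m^{-1}\sum_jD_j$ and
$$\Gamma_i(t)=2\gamma_i(t)\Big\{mh_{ii}-p+\frac{6(D_i-\bar D)}{t+D_i}\Big\}.$$

**Result 3.** *Assume (r.1)–(r.3). Uniformly over $i$ and all exchangeable distributions,*
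$$E(mspe_i^{PR})-MSPE(\hat\theta_i^{PR})=-m^{-3}E\Big\{\Gamma_i(s)\sum_ju_j^4\Big\}+O(\epsilon_m),$$
*and the estimator $mspe_i^{PR}+m^{-3}\Gamma_i(\hat\psi_{PR})\sum_jr_j^4$ has bias $O(\epsilon_m)$.*

For example, fix $s>0$ and let one randomly placed area carry almost all of $\sum_ju_j^2$. Then the bias of $mspe_i^{PR}$ is $-\Gamma_i(s)s^2/m+o(m^{-1})$. The corrected estimator is second-order unbiased uniformly over all exchangeable distributions with $s\ge s_0$, for any fixed $s_0>0$.

## 5. The Fay-Herriot and REML Estimators Without the Swap

Let $S(t)=\sum_j(t+D_j)^{-1}\{Y_j-x_j^\top\hat\beta(t)\}^2$. The FH estimator solves $S(t)=m-p$, and is zero if there is no positive root. The REML estimator minimizes
$$\log|\Sigma(t)|+\log|X^\top\Sigma^{-1}(t)X|+S(t)$$
over $t\ge0$. In both cases the normality-based MSPE estimator has the form $\tilde M_i(\hat\psi)$, with bounded nonrandom functions satisfying
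$$\max_i\sup_{t\ge0}|\tilde M_i(t)-g_{1i}(t)|\to0. \tag{8}$$

**Result 4.** *Assume (r.1)–(r.3). Let the $D_j$ take $n\ge2$ fixed distinct values, with positive limiting proportions. Let $\hat\psi$ be the FH or the REML estimator, and let $\tilde M_i$ be any bounded nonrandom functions satisfying (8). Let $2\le\nu<4$, and let $f_m>0$ satisfy $f_m=o(m^{1-\nu/2})$. Then there is a fixed symmetric non-degenerate distribution with finite $\nu$th absolute moment such that, for i.i.d. effects drawn from it,*
$$\limsup_{m\to\infty}f_m^{-1}\max_i\big|E\tilde M_i(\hat\psi)-MSPE\{\hat\theta_i(\hat\psi)\}\big|=\infty .$$

Taking $f_m=1/m$ shows that no moment condition of order below four makes such a formula second-order unbiased. Taking $\nu=2$ shows that a finite variance guarantees no rate at all. For these same distributions, (6) has bias $o(m^{-1})$.

## 6. Discussion

The swap changes only two of the $m$ weights, which is why efficiency is retained. On average it gives the target area the weight $\sum_kw_k^2$ in place of $w_i$. This is the value at which the two $\kappa_v$ terms of Chen et al. (2025), from the variance of $\hat\psi$ and from the cross-product, cancel.

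The term $J_i$ can make (6) negative when area $i$ is itself a gross outlier. One may instead draw a single $k$ with probability $\hat w_k$ and report $\hat\theta_i(\hat\psi_{ik})$ together with $M_i(\hat\psi_{ik})$. The Lemma in the Appendix shows that this pair also satisfies (7).

The sampling kurtoses are still taken as known, and the sampling errors must be independent of the random effects. The comparison (5) assumes zero sampling kurtosis. All comparisons are asymptotic, and we have not studied small $m$ by simulation.

## Appendix

### Notation and moment bounds

Fix $i$, and drop it from $b_i,\gamma_i,g_{1i},g_{2i},M_i$. Constants $c,C$ depend only on those in (r.1)–(r.4).

Residuals and prediction errors do not change when a vector in the column space of $X$ is added to $\theta$. We may therefore take $\theta=u$ and $Y=u+e$. Until the end of the proof of the Lemma, we condition on the unordered values of $u$. Then $u$ is a uniform random permutation of fixed numbers with sum zero, and $s,\sigma,\rho$ are constants. Let $E_i$ denote expectation given $u_i$ also, and let $U=1+u_i^2/\sigma$. Then
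$$EU\le2,\qquad EU^2\le3+m\rho,\qquad EU^{3/2}\le C(1+m\rho)^{1/2},\qquad \max_ju_j^2\le m\sigma\sqrt\rho, \tag{A.1}$$
$$Euu^\top=\frac{ms}{m-1}\big(I-m^{-1}11^\top\big). \tag{A.2}$$

We use two published inequalities.

- For independent centred $X_j$ and $\nu\ge2$, $E|\sum X_j|^\nu\le C_\nu\{(\sum EX_j^2)^{\nu/2}+\sum E|X_j|^\nu\}$ (Rosenthal, 1970).
- A continuous convex function of a sample total has no larger mean under sampling without replacement than with replacement (Hoeffding, 1963, Theorem 4).

Call a nonrandom vector $a$ *small* if $\max_j|a_j|\le C/m$. For small $a$, and for either $y_j=u_j$ or $y_j=u_j^2-s$,
$$(E_i|a^\top y|^\nu)^{1/\nu}\le C_\nu\|y\|/m. \tag{A.3}$$
To prove this, centre the $y_j$, $j\ne i$, at their mean $-y_i/(m-1)$. The centring and the $i$th term contribute $O(\|y\|/m)$. The $L^\nu$ norm of the rest is convex in $a$, so it is largest when all $a_j=\pm C/m$. The sum is then $2C/m$ times the total of a simple random sample of centred values, and the two inequalities give (A.3).

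Write $L(t)=x_i^\top\hat\beta(t)=\sum_j\ell_j(t)Y_j$. We may assume $X^\top X=I$, so that $\|x_j\|^2\le C/m$. Differentiating $\ell_j=x_i^\top(X^\top\Sigma^{-1}X)^{-1}x_j/(t+D_j)$ gives
$$|\ell_j^{(l)}(t)|\le Cm^{-1}(1+|t|)^{-l}\qquad(l\le3,\ t\ge-D_L/2).$$
Also $\sum_j\ell_j=1$ and $b^2\sum_j\ell_j^2(t+D_j)=g_2$.

Decompose
$$Z_j=u_j^2+\xi_j+\zeta_j,\qquad \xi_j=2u_je_j+e_j^2-D_j .$$
Given $u$, the $\xi_j$ are independent and centred. With $\mu_j=Ee_j^3$,
$$E(\xi_j^2\mid u)=4u_j^2D_j+4u_j\mu_j+(2+\kappa_{ej})D_j^2,\qquad E\xi_j^2=V_j(s)-2s^2. \tag{A.4}$$
By (A.2), $EZ_j=ms/(m-1)$, so $E\zeta_j=s/(m-1)$. Moreover,
$$\zeta_j=-2Y_j(HY)_j+(HY)_j^2+D_j-d_j+h_{jj}\tilde\psi,$$
$$(m-p)\tilde\psi=ms+m\bar\xi-Y^\top HY+\sum_jh_{jj}D_j .$$
Here $H=XX^\top$ and $D_j-d_j=O(1/m)$. Hence, for small $a$, the variable $a^\top\zeta$ is a sum of

- a constant of order $\sigma/m$;
- a nonrandom $O(1/m)$ multiple of $\bar\xi$;
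- a bounded number of products $(a_*^\top Y)(a_{**}^\top Y)$ with $a_*,a_{**}$ small.

Choose $c_0\le mw_j\le C_0$ and $c_1=\min(c_0,D_L,1)/2$. Let $\mathcal I=[c_0s-c_1\sigma,\ C_0s+c_1\sigma]$. This interval lies in $[-D_L/2,\infty)$. Its length, and $1+|t|$ on it, are both of exact order $\sigma$.

For small $a$ and $l\le2$, each of the variables
$$e_i^2,\qquad \frac{\sqrt m\,|a^\top\xi|}{\sigma},\qquad \frac{m\,|a^\top\zeta|}{\sigma},\qquad m\sigma^{2l-1}\sup_{\mathcal I}\{L^{(l)}\}^2 \tag{A.5}$$
has $E_i$-moment of order $4+\delta/2$ at most $C$. This follows from (A.3), Rosenthal's inequality and (r.3). For the supremum, use also Minkowski's inequality and $\sup_{\mathcal I}|f|\le|\mathcal I|^{-1}\int_{\mathcal I}|f|+\int_{\mathcal I}|f'|$.

### Derivation of the basic expansion

Let $\Lambda(t)=g_2+b^2t/m+\gamma\,(V+2qt^2+2qtD_i\kappa_{ei})$, with all functions evaluated at $t$.

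**Lemma.** *Under (r.1)–(r.4), both $E\sum_k\hat w_k\{\hat\theta_i(\hat\psi_{ik})-\theta_i\}^2$ and $E\sum_k\hat w_kM(\hat\psi_{ik})$ equal*
$$E\{g_1(T)+\Lambda(s)\}+O\big(m^{-1}E\sqrt{\rho/\sigma}+\epsilon_m\big).$$

*Proof.* It suffices to prove the conditional version. Call a quantity *negligible* if it is $O(m^{-1}\sqrt{\rho/\sigma}+m^{-3/2})$, and write $\approx$ for equality up to such a quantity.

*Step 1: set-up.* Let $F(t)$ be either $\{\hat\theta_i(t)-\theta_i\}^2-e_i^2$ (the loss case) or $M(t)-D_i$ (the estimator case). Write $F=A+R+Q$. In the loss case,
$$A=(b^2-2b)e_i^2-2b(1-b)u_ie_i+b^2u_i^2,\qquad R=2b\{(1-b)e_i-bu_i\}L,\qquad Q=b^2L^2 .$$
In the estimator case, $A=g_1-D_i=-D_ib$, $R=0$ and $Q=M-g_1$.

Fix $k$. Let $\phi=mw_k$, and let $\omega(t)$ be the weight vector with entries $i$ and $k$ interchanged. We must average $E\{\phi(\hat\psi_{PR})F(\hat\psi_{ik})\}$ over $k$. When no argument is shown, $\phi,\omega,w$ and their derivatives are evaluated at $s$.

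Put $T_l=\sum_j\omega_j^{(l)}u_j^2$. Then $T_0=T_{ik}\in[c_0s,C_0s]$ and $|T_l|\le C\sigma^{1-l}$. Since $\sum\omega_j=1$ and $\sum\omega_j'=\sum\omega_j''=0$, (A.3) gives
$$(E_i\Omega^4)^{1/4}\le C\sqrt\rho,\qquad\text{where }\ \Omega=|T_0-s|/\sigma+|T_1|+\sigma|T_2|. \tag{A.6}$$

Let $N$ be one plus the sum of the variables (A.5), taken over $l\le2$ and $a=m^{-1}1,\ \omega,\ \sigma\omega',\ \sigma^2\omega''$. Put
$$\eta=N/\sqrt m,\qquad W=\sigma^{-1/2}U(1+e_i^2)\le\sigma^{-1/2}UN .$$
On $\mathcal I$ we have
$$|A^{(l)}|\le C\sigma^{-l}W\ \ (l\le3),\qquad |R^{(l)}|\le C\sigma^{-l}W\eta\ \ (l\le2),\qquad |Q^{(l)}|\le C\sigma^{-l}W\eta^2\ \ (l\le1).$$

*Step 2: Taylor expansion.* Let $\mathcal E=\{\eta\le c_2\}$, where $c_2$ is a small constant. On $\mathcal E$, we have $\tilde\psi-s=\bar\xi+\bar\zeta=O(\sigma\eta)$. Also $m^{-1}\sum|Z_j|\le C(1+|\tilde\psi|)\le C\sigma$. Expanding the weights about $s$ gives
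$$\tilde\psi_k:=\omega(\tilde\psi)^\top Z=T_0+\Delta_1+\Delta_2+O(\sigma\eta^3),$$
$$\Delta_1=\omega^\top\xi+T_1\bar\xi,\qquad \Delta_2=\omega^\top\zeta+\bar\xi\,\omega'^\top\xi+T_1\bar\zeta+\tfrac12T_2\bar\xi^2 ,$$
with $\Delta_l=O(\sigma\eta^l)$. For small $c_2$, both $\tilde\psi$ and $\tilde\psi_k$ lie in $\mathcal I$. Thus, on $\mathcal E$,
$$\phi(\tilde\psi)F(\tilde\psi_k)=P_0+P_1+P_2+O(W\eta^3),$$
where, with $A,R,Q$ and their derivatives evaluated at $T_0$,
$$P_0=\phi A,\qquad P_1=\phi(A'\Delta_1+R)+\phi'\bar\xi A,$$
$$P_2=\phi\big(A'\Delta_2+\tfrac12A''\Delta_1^2+R'\Delta_1+Q\big)+\phi'\{\bar\zeta A+\bar\xi(A'\Delta_1+R)\}+\tfrac12\phi''\bar\xi^2A .$$
The remainder satisfies $E(W\eta^3)\le m^{-3/2}E(UE_iN^4)\le Cm^{-3/2}$.

*Step 3: truncation and the complement of $\mathcal E$.* On $\mathcal E$, the pair $(\hat\psi_{PR},\hat\psi_{ik})$ is within $C\sigma\eta$ of $(\tilde\psi,\tilde\psi_k)$. The two pairs differ only if $\tilde\psi$ or $\tilde\psi_k$ is negative. That forces $s\le C\eta$, and so $N^2\ge c(1+ms^2)$. Truncation therefore changes the expectation by at most
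$$Cm^{-1/2}E\big[UN^2\,1\{N^2\ge c(1+ms^2)\}\big]\le Cm^{-1/2}(1+ms^2)^{-1}.$$

Off $\mathcal E$, we have $|P_l|\le CW\eta^l\le CW\eta^3$, which has mean $O(m^{-3/2})$. To bound $F$ there, note that $Z_j\ge r_j^2-C$. Hence $1+\hat\psi_{ik}\ge c(1+\|r\|^2/m)$. Since $\hat\theta_i(t)-Y_i=-b(t)\{r_i-\sum_j\ell_j(t)r_j\}$, we always have
$$|\hat\theta_i(\hat\psi_{ik})-Y_i|\le \frac{C\|r\|}{1+\|r\|^2/m}\le C\sqrt m .$$
In particular, the MSPE is finite without any moments of $v$. As $M$ is bounded, $|F(\hat\psi_{ik})|\le C(m+e_i^2)\le CN^2$ off $\mathcal E$. Finally, $E(N^2;\mathcal E^c)\le Cm^{-1-\delta/4}$. Therefore
$$E\{\phi(\hat\psi_{PR})F(\hat\psi_{ik})\}=E(P_0+P_1+P_2)+O(\epsilon_m).$$

*Step 4: the term $P_2$.* Replacing $(T_0,T_1,T_2)$ by $(s,0,0)$ changes $P_2$ by at most $CW\eta^2\Omega$. The mean of this bound is at most $Cm^{-1}\sigma^{-1/2}E\{UE_i(N^3\Omega)\}$, which is negligible by Hölder's inequality and (A.6). We make this replacement.

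For small $a,a_*$, taking expectations over $e$ and then using (A.2) gives
$$E\{e_i(a_*^\top Y)(a^\top\xi)\}=a_iE\{(a_*^\top u)(2u_iD_i+\mu_i)\}+a_ia_{*i}E(e_i^2\xi_i)=O(\sigma m^{-2}),$$
$$E\{u_i(a_*^\top Y)(a^\top\xi)\}=\sum_ja_ja_{*j}E\{u_i(2u_jD_j+\mu_j)\}=O(\sigma m^{-2}).$$
So the two terms of $P_2$ that contain $R$ or $R'$ have mean $O(m^{-2})$.

Apart from $\phi Q$, each remaining term is a product of two factors. One is a function of $(u_i,e_i)$ bounded by $CW/\sigma$. The other is $\Pi=a^\top\zeta$ or $\Pi=(a^\top\xi)(a_*^\top\xi)$. We claim that
$$|E(\Pi\mid u_i,e_i)-E\Pi|\le Cm^{-2}\sigma U(1+e_i^4). \tag{A.7}$$
For distinct $i,j,l$, conditioning on $(u_i,e_i)$ changes the means of $Y_i^2$, $Y_j^2$, $Y_iY_j$ and $Y_jY_l$ by, respectively,
$$Y_i^2-s-D_i,\qquad \frac{s-u_i^2}{m-1},\qquad \frac{s-u_iY_i}{m-1},\qquad \frac{2(u_i^2-s)}{(m-1)(m-2)} . \tag{A.8}$$
It changes the mean of $\bar\xi$ by $\xi_i/m$. With the decomposition of $a^\top\zeta$, this proves (A.7) for the first form of $\Pi$. For the second form,
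$$E(\Pi\mid u_i,e_i)=a_ia_{*i}\xi_i^2+\sum_{j\ne i}a_ja_{*j}E(\xi_j^2\mid u_i).$$
Now (A.7) follows from (A.4), $E_iu_j=-u_i/(m-1)$ and $E_iu_j^2-s=(s-u_i^2)/(m-1)$.

By (A.7), the covariance of the two factors is $O(m^{-2}\sigma^{-1/2}EU^2)$, which is negligible by (A.1). We may therefore multiply their means. In the resulting sums, replacing $\omega$ by $w$ alters only two summands and costs $O(m^{-2})$. Using (A.4) and $\sum w_j'=0$, we obtain
$$EP_2\approx\phi\Big\{\Big(\frac sm+B\Big)EA'(s)+\frac12(V-2qs^2)EA''(s)+EQ(s)\Big\}+\phi'\Lambda_1+\phi''\Lambda_2. \tag{A.9}$$
Here $\Lambda_1,\Lambda_2$ do not depend on $k$. From now on $b,\gamma,g_2,q,V,B$ are evaluated at $s$ unless an argument is shown. Direct calculation and (A.2) give:

- in the loss case, $EA'(s)=0$, $EA''(s)=2\gamma$ and $EQ(s)=g_2-b^2s/m+O(m^{-2})$;
- in the estimator case, $A'(s)=b^2$, $A''(s)=-2\gamma$ and $Q(s)=g_2+2\gamma(V+qsD_i\kappa_{ei})-b^2B$.

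*Step 5: the term $P_1$.* In the estimator case, $EP_1=0$. In the loss case, put
$$\chi(t)=E\{A(t)\xi_i\mid u\}=\{b^2(t)-2b(t)\}\{2u_i\mu_i+(2+\kappa_{ei})D_i^2\}-2b(t)\{1-b(t)\}(2u_i^2D_i+u_i\mu_i).$$
Then $|\chi^{(l)}|\le C\sigma^{-l}U$ on $\mathcal I$, and $E\chi'(s)=\gamma(4s^2+2sD_i\kappa_{ei})$. Since $\omega_i=w_k$, (A.6) gives
$$E(\phi A'\Delta_1+\phi'\bar\xi A)=E\Big\{\phi\Big(w_k+\frac{T_1}m\Big)\chi'(T_0)+\frac{\phi'}m\chi(T_0)\Big\}\approx\phi w_kE\chi'(s)+\frac{\phi'}mE\chi(s). \tag{A.10}$$

Next, with $K(t,u)=b^2(t)\sum_j\ell_j(t)u_j$,
$$E\{R(T_0)\mid u\}=2D_ib(T_0)\{1-b(T_0)\}\ell_i(T_0)-2u_iK(T_0,u).$$
By (A.6), $T_0$ may be replaced by $s$ in the first term. For the second term, let $\Phi(u)=K(T_0(u),u)-K(s,u)$, and let $u^j$ be $u$ with coordinates $i$ and $j$ interchanged. Since $\sum_ju_j=0$, exchangeability gives
$$E\{u_i\Phi(u)\}=\frac1m\sum_jE\big[u_i\{\Phi(u)-\Phi(u^j)\}\big].$$
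As $K$ is linear in its second argument,
$$\Phi(u)-\Phi(u^j)=\{K(T_0(u),u)-K(T_0(u^j),u)\}+\{K(T_0(u^j),u-u^j)-K(s,u-u^j)\}.$$
Also $|T_0(u)-T_0(u^j)|\le C(u_i^2+u_j^2)/m\le C\sigma\sqrt\rho$. Hence
$$|\Phi(u)-\Phi(u^j)|\le\frac Cm\Big\{(u_i^2+u_j^2)\sup_{\mathcal I}|\partial_tK(t,u)|+\sigma^{-2}|u_i-u_j|(\Omega+\sqrt\rho)\Big\}.$$
The argument used for (A.5) shows that $E_i\sup_{\mathcal I}|\partial_tK|\le C\sigma^{-5/2}m^{-1/2}$. Therefore
$$|E\{u_i\Phi(u)\}|\le C\sigma^{-1}\big(m^{-3/2}EU^{3/2}+m^{-1}\sqrt\rho\big),$$
which is negligible. Using (A.2), $\sum\ell_j=1$ and $D_i(1-b)=bs$, we conclude that
$$ER(T_0)\approx2b^2s\,\ell_i(s)-2b^2\frac{ms}{m-1}\Big\{\ell_i(s)-\frac1m\Big\}=\frac{2b^2s}m+O(m^{-2}). \tag{A.11}$$

*Step 6: averaging over $k$.* The averages of $\phi,\ \phi w_k,\ \phi',\ \phi''$ are $1,\ q,\ 0,\ 0$. By (3), the average of $EP_0$ is exactly $Eg_1(T)-D_i$ in both cases. By (A.9)–(A.11), up to negligible terms, the average of $E(P_1+P_2)$ in the loss case is
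$$q\gamma(4s^2+2sD_i\kappa_{ei})+\frac{2b^2s}m+\gamma(V-2qs^2)+g_2-\frac{b^2s}m=\Lambda(s).$$
In the estimator case it is
$$b^2\Big(\frac sm+B\Big)-\gamma(V-2qs^2)+g_2+2\gamma(V+qsD_i\kappa_{ei})-b^2B=\Lambda(s).$$
Adding back $Ee_i^2=D_i$ proves the Lemma. ∎

### Proof of Result 2

Part (i) follows from the Lemma and the identity
$$\sum_k\hat w_k\{\hat\theta_i(\hat\psi_{ik})-\theta_i\}^2=(\hat\theta_i^S-\theta_i)^2+J_i . \tag{A.12}$$

For (ii), first let the $v_j$ be i.i.d. We have
$$s\ge\frac1{2m}\sum_{l\le m/2}(v_{2l}-v_{2l-1})^2 .$$
By non-degeneracy, each summand exceeds some positive constant with positive probability. A binomial tail bound then gives an $s_0>0$ for which $P(s<s_0)$ is exponentially small. Thus $\epsilon_m=o(m^{-1})$.

If $Ev_1^2=\infty$, the same inequality gives $s\to\infty$ almost surely. If $Ev_1^2<\infty$, then $\rho\le\max_ju_j^2/m\to0$ almost surely. In both cases $E\sqrt{\rho/\sigma}\to0$ by bounded convergence.

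These almost sure limits persist after multiplication by $\tau$. In addition, $\sqrt m/(1+m\tau^4s_0^2)$ tends to zero and is at most $1/(2\tau^2s_0)$. Dominated convergence again gives $\epsilon_m=o(m^{-1})$.

For (iii), take $Y=v+e$ with $Ev_j=0$, and let $\Xi=|Y_i|+m^{-1}\sum_j|Y_j|$. For $t,t'\ge0$,
$$|\hat\theta_i(t)-\hat\theta_i(t')|\le C\,\Xi\min(1,|t-t'|).$$
Also $|\hat\psi_{ik}-\hat\psi_{ii}|\le C|Z_i-Z_k|/m$ and $J_i\le\sum_k\hat w_k\{\hat\theta_i(\hat\psi_{ik})-\hat\theta_i(\hat\psi_{ii})\}^2$. Hence
$$mEJ_i\le C\max_kE\big\{|Z_i-Z_k|\cdot\Xi^2\min(1,|Z_i-Z_k|/m)\big\}.$$
The $Z_j$ are bounded in $L^2$, and $\Xi^4$ is uniformly integrable. By the Cauchy-Schwarz inequality, the right side tends to zero. ∎

### Proof of Result 1

By the Lemma, (A.12) and the preceding proof,
$$MSPE(\hat\theta_i^S)=Eg_1(T)+E\Lambda(s)+o(m^{-1}).$$
The functions $m\Lambda$ and $mq$ are bounded and Lipschitz on $[0,\infty)$, uniformly in $m$. Since $s\to\psi$, we have $E\Lambda(s)=\Lambda(\psi)+o(m^{-1})$.

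Given the unordered values of $u$, the variable $T$ has mean $s$ and variance
$$\Big\{q(s)-\frac1m\Big\}\cdot\frac1{m-1}\sum_j(u_j^2-s)^2 .$$
The second factor converges in $L^1$ to $(2+\kappa_v)\psi^2$, which is also the limit of $mE(s-\psi)^2$. Hence
$$ET=\psi-\psi/m,\qquad E(T-\psi)^2=q(\psi)(2+\kappa_v)\psi^2+o(m^{-1}).$$

We next check that $m(T-\psi)^2$ is uniformly integrable. For $m(s-\psi)^2$, this follows from the central limit theorem and the convergence of its mean. By (A.3), the first two conditional moments of $m(T-s)^2$ are at most $CK_m$ and $CK_m^2$, where $K_m=m^{-1}\sum u_j^4$ is uniformly integrable. So the mean of $m(T-s)^2$ over the event that it exceeds $y$ is at most $CE\min(K_m,K_m^2/y)$. This tends to zero uniformly in $m$ as $y\to\infty$.

Now take expectations in the exact formula
$$g_1(T)=g_1(\psi)+b^2(\psi)(T-\psi)-\gamma(\psi)(T-\psi)^2\,\frac{\psi+D_i}{T+D_i}.$$
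The last ratio is bounded and tends to one in probability. With all functions evaluated at $\psi$, this gives
$$Eg_1(T)=g_1-b^2\psi/m-\gamma q(2+\kappa_v)\psi^2+o(m^{-1}).$$
Adding $\Lambda(\psi)$ yields (4).

In (ii), $w_jV_j$ does not depend on $j$. Therefore
$$m^{-2}\sum_jV_j-\sum_jw_j^2V_j=\sum_j(w_j-1/m)^2V_j .$$
Also $q-1/m=\sum_j(w_j-1/m)^2$ and $V_j+\kappa_v\psi^2=\mathrm{var}\{(v_j-Ev_j+e_j)^2\}$. Subtracting the two instances of (4) gives (5). ∎

### Proof of Result 3

Condition again on the unordered values of $u$. With equal weights, $\phi=1$, $T_0=s$ and $\Omega=\Phi=0$. Every term discarded in the Lemma is then $O(\epsilon_m)$, except for the covariances in Step 4. These vanish in the estimator case. Thus, with $A$ as in the loss case,
$$MSPE(\hat\theta_i^{PR})-E(mspe_i^{PR})=\mathrm{cov}\{A'(s),\bar\zeta\}+\tfrac12\mathrm{cov}\{A''(s),\bar\xi^2\}+O(\epsilon_m).$$
By (A.7), the parts of $A$ other than $b^2u_i^2$ contribute $O(m^{-2}EU^{3/2})=O(m^{-3/2})$.

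Up to a constant, $E(\bar\zeta\mid u)=-u^\top Hu/(m-p)$. Apply (A.8), averaged over $e_i$, together with $H1=1$ and $\mathrm{tr}H=p$. For $\bar\xi^2$ use (A.4). This gives
$$E_i\bar\zeta-E\bar\zeta=-m^{-2}(u_i^2-s)\{mh_{ii}-p+O(m^{-1})\},$$
$$E_i\bar\xi^2-E\bar\xi^2=4m^{-2}(u_i^2-s)\{D_i-\bar D+O(m^{-1})\}+O(m^{-2}|u_i|).$$
Now $(b^2)'=-2\gamma$ and $(b^2)''=6\gamma/(s+D_i)$. Also $\mathrm{var}(u_i^2)=m^{-1}\sum u_j^4-s^2\le m\sigma^2$ and $E|u_i|^3\le\sqrt m\,\sigma^{3/2}$. Substitution proves the first assertion.

For the second assertion it suffices to show that
$$m^{-2}E\Big|\Gamma_i(\hat\psi_{PR})\sum r_j^4-\Gamma_i(s)\sum u_j^4\Big|\le Cm^{-1/2}.$$
We have $|\Gamma_i(t)|\le C(1+t)^{-3}$ and $\|r\|^2\le Cm(1+\hat\psi_{PR})$. Both products are thus $O(m^2)$, and $\mathcal E^c$ contributes $O(m^{-2})$.

On $\mathcal E$, $|\Gamma_i(\hat\psi_{PR})-\Gamma_i(s)|\le C\sigma^{-3}\eta$. Further, $r_j-u_j=e_j-(HY)_j$ has conditional fourth moment at most $C\sigma^2$ given $u_j$, by (A.3). Hence
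$$E\Big|\sum(r_j^4-u_j^4)\Big|\le CE\sum\{|u_j|^3|r_j-u_j|+(r_j-u_j)^4\}\le Cm^{3/2}\sigma^2 .$$
These two bounds, with $E\eta\le Cm^{-1/2}$, complete the proof. ∎

### Proof of Result 4

Take $\beta=0$. Denote the distinct sampling variances by $D_{(1)},\dots,D_{(n)}$ and their limiting proportions by $\lambda_1,\dots,\lambda_n$. For all $t\ge0$,
$$\{\hat\theta_i(t)-\theta_i\}^2\le C\Big(e_i^2+Y_i^2+m^{-1}\sum_jY_j^2\Big). \tag{A.13}$$

*One outlier.* Let the effects be i.i.d. from a symmetric distribution $G_0$ with variance $\psi\in(0,\infty)$, except that one uniformly chosen effect is replaced by $\pm\sqrt{my}$. Here $y>0$ is a small constant. If the outlier lies in group $h$, the law of large numbers gives
$$\frac{S(t)}m\to\sum_g\lambda_g\frac{\psi+D_{(g)}}{t+D_{(g)}}+\frac y{t+D_{(h)}}$$
in probability. By monotonicity, the convergence is uniform in $t\ge0$. The limiting FH equation ($\alpha=1$) and the limiting REML score equation ($\alpha=2$) are
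$$(t-\psi)\sum_g\lambda_g\Big(\frac{t+D_{(h)}}{t+D_{(g)}}\Big)^\alpha=y. \tag{A.14}$$
Every root lies in $(\psi,\psi+Cy]$, and for small $y$ the left side is strictly increasing there. So there is a unique root $\Psi_h$. For REML it is the unique minimizer of the limiting criterion. The REML criterion divided by $m$ is at least $(1-p/m)\log(1+t)-C$, so its minimizer is bounded in probability. In both cases, therefore, $\hat\psi\to\Psi_h$ in probability. By (A.14), the $\Psi_h$ are distinct.

Let area $i$ lie in group $g$, and write $b(t)=D_{(g)}/(t+D_{(g)})$. We have $L(\hat\psi)\to0$ in probability, and (A.13) supplies uniform integrability in both of the following cases.

- If the outlier is another area, lying in group $h$, the expected loss tends to $g_1(\Psi_h)-b^2(\Psi_h)(\Psi_h-\psi)$.
- With probability $1/m$ the outlier is area $i$. The expected loss divided by $m$ then tends to $y\,b^2(\Psi_g)$.

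By (8), the bias of $\tilde M_i(\hat\psi)$ tends to
$$\Theta_g=\sum_h\lambda_hb^2(\Psi_h)(\Psi_h-\psi)-y\,b^2(\Psi_g).$$
The function $b$ is strictly decreasing. So $\Theta_g/b^2(\Psi_g)$ is strictly above $\sum_h\lambda_h(\Psi_h-\psi)-y$ when $\Psi_g$ is the largest root, and strictly below it when $\Psi_g$ is the smallest. Hence $\Theta:=\max_g|\Theta_g|>0$.

*A fixed distribution.* Let $\mathcal G$ be the set of symmetric non-degenerate distributions with finite $\nu$th absolute moment, with the metric $\int(1+|v|^\nu)\,d|G-G'|$. It is an open subset of a complete metric space. Let $\mathcal B_m(G)$ be the largest absolute bias over the areas. By (A.13), it is continuous in $G$.

Suppose that $\sup_m\mathcal B_m(G)/f_m<\infty$ for every $G\in\mathcal G$. By Baire's theorem, there are a constant $C'$ and a ball in $\mathcal G$ on which $\mathcal B_m\le C'f_m$ for all $m$. Let $G_0$ be the centre of the ball, and choose $y$ as above. Put
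$$G_m=(1-p_m)G_0+\tfrac12p_m\big(\delta_{\sqrt{my}}+\delta_{-\sqrt{my}}\big),\qquad p_m=c_3m^{-\nu/2},$$
where $\delta_z$ is the point mass at $z$. For all small $c_3>0$, every $G_m$ lies in the ball.

Under $G_m$ the number $N_m$ of outliers is binomial, with mean $mp_m\le c_3$. Split the bias according to its value.

- Given $N_m=0$, the bias is $O(f_m)=o(mp_m)$.
- The event $N_m=1$ has probability at least $(1-c_3)mp_m$, and the largest absolute conditional bias tends to $\Theta$.
- By (A.13), the conditional bias is at most $C''(1+N_m)$ in absolute value, with $C''$ free of $c_3$. So $N_m\ge2$ contributes at most $2C''(mp_m)^2$.

It follows that
$$\liminf_m\frac{\mathcal B_m(G_m)}{mp_m}\ge(1-c_3)\Theta-2C''c_3,$$
which is positive for small $c_3$. This contradicts $\mathcal B_m(G_m)\le C'f_m=o(mp_m)$. ∎
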